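# Robust orthogonal regression without spherical symmetry

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Orthogonal regression M estimates are known to be consistent when the measurement errors are spherically symmetric and unimodal. We drop unimodality and replace sphericity by invariance under a given irreducible group of orthogonal matrices, such as the signed permutations. In fixed dimension, when the true values lie on exactly one hyperplane, a minimum distance estimate of that hyperplane is strongly consistent. Its error is of order $n^{-1/2}+\gamma$ when a fraction $\gamma$ of the data is corrupted. No moments or densities are needed. For the normal vector, the result covers errors whose coordinates are independent with any common distribution. The order is optimal and irreducibility is necessary. Every M estimate with a bounded, continuous, monotone loss and a scale converging to a positive limit fails at some of these models. If the true values have a finite mean, an explicit estimate with a sufficiently small fixed bandwidth needs no knowledge of the group, and is asymptotically normal with bounded influence.

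*Some key words:* Characteristic function; Errors-in-variables; Invariance; Minimum distance; Orthogonal regression; Robustness.

## 1. INTRODUCTION

We study the fitting of a hyperplane to points of $R^d$, $d\ge2$, when every coordinate is measured with error. The observations are

$$x_i=X_i+\varepsilon_i,\qquad a_0'X_i=b_0\qquad(i=1,\ldots,n).\tag{1}$$

Here $\|a_0\|=1$, and the unobserved vectors $X_1,\ldots,X_n,\varepsilon_1,\ldots,\varepsilon_n$ are independent. The errors have a common distribution $Q_0$. Unless stated otherwise, the $X_i$ have a common distribution $P_0$, called the design. Both are unknown. Write $F_0=P_0*Q_0$ and $H(a,b)=\{y:a'y=b\}$. We make the usual uniqueness assumption:

(A) $P_0$ is carried by $H(a_0,b_0)$ and by no other hyperplane.

Classical orthogonal regression is consistent under second-moment conditions when $\operatorname{cov}(\varepsilon_i)=\sigma^2I$ (Gleser, 1981; Dashkov & Kukush, 2018), but one outlier can ruin it. Zamar (1989) proposed M estimates, which minimize

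$$n^{-1}\sum\rho\{(a'x_i-b)/S_n\}\tag{2}$$

over $\|a\|=1$ and $b$, for a loss $\rho$ and a scale estimate $S_n$. His Theorem 1 and Corollary 1 establish strong consistency when $Q_0$ is spherically symmetric with a continuous unimodal marginal density, under regularity conditions on $\rho$ and $S_n$. As he noted, this excludes all non-Gaussian errors with independent coordinates, and he found numerically that Student's $t$ coordinates produce a bias.

Later robust methods have retained this symmetry. Zamar (1992) studied maximum bias. Cheng & Van Ness (1992) obtained bounded influence at Gaussian models, and Fekri & Ruiz-Gazen (2004) worked with elliptical models. He & Liang (2000) and Hu & Cui (2009) proved asymptotic normality for quantile and $t$-type estimates under unknown spherical errors.

A second literature, including Reiersøl (1950) and Neyman (1951), allows the error coordinates to have different distributions but restricts the design. The estimate of Nghiem, Byrd & Potgieter (2020) needs no moments but requires an asymmetric design. That of Ben-Moshe (2021) requires exponential moments and a design with no normal linear combination. We know of no earlier robust estimate that is consistent for all designs when the error coordinates are independent with a common unknown distribution.

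Let $G$ be a closed group of orthogonal matrices containing $-I$. It is *irreducible* if it leaves no subspace invariant other than $\{0\}$ and $R^d$. Writing $\phi_F$ for the characteristic function of $F$, we replace spherical symmetry by one of the following:

(B) $Q_0$ is $G$-invariant, that is, $g\varepsilon_i$ has distribution $Q_0$ for all $g\in G$;

(B°) $|\phi_{Q_0}(gt)|=|\phi_{Q_0}(t)|$ for all $g\in G$ and all $t$.

The second condition is weaker. The main example is the group $G_0$ of permutations and sign changes of the coordinates.

We show in § 3 that the criterion (2) cannot be kept under these assumptions. Instead, let $w_s$ be the $N(0,s^{-2}I)$ density and put

$$\begin{aligned}D_s^2(F,\tilde F)&=\int|\phi_F(t)-\phi_{\tilde F}(t)|^2w_s(t)\,dt\\&=\iint\exp\Big(-\frac{\|x-y\|^2}{2s^2}\Big)\,d(F-\tilde F)(x)\,d(F-\tilde F)(y).\end{aligned}\tag{3}$$

Let $\mathcal M(a,b)$ be the set of convolutions $P*Q$ with $P$ carried by $H(a,b)$ and $Q$ invariant under $G$. Call $(\hat a,\hat b)$, with $\|\hat a\|=1$, a *$\tau$-fit to $F$ at scale $s$* if

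$$D_s\{F,\mathcal M(\hat a,\hat b)\}\le\inf_{\|a\|=1,\,b}D_s\{F,\mathcal M(a,b)\}+\tau,\tag{4}$$

where the distance to a set is the infimum over its members.

An *orthogonal regression D estimate* is a measurable $\tau_n$-fit to the empirical distribution $F_n$ at a scale $S_n$, which may be a constant. Under (B°) we fit $F_n^\circ$ instead, where $F^\circ$ denotes the distribution of the difference of two independent draws from $F$. Thus $F_n^\circ$ is the empirical distribution of the $n^2$ differences $x_i-x_j$.

The minimum distance principle, and the passage from identifiability to consistency, are due to Wolfowitz (1957). Donoho & Liu (1988) explained the robustness of such estimates. The distance (3) is a maximum mean discrepancy. Its sampling and contamination bounds are known (Briol et al., 2019; Chérief-Abdellatif & Alquier, 2022), and Dellaporta & Damoulas (2023) used it for measurement error models with a prior on the errors.

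Those bounds concern the fitted distribution. Our contribution is to show that, for irreducible $G$, this distribution determines the hyperplane, and does so with a Lipschitz bound, although neither $P_0$ nor $Q_0$ need be identifiable.

Section 2 discusses computation and defines an explicit alternative estimate. Section 3 gives examples and counterexamples. The main results are in § 4, some limitations are noted in § 5, and proofs are in the Appendix.

## 2. COMPUTING THE ESTIMATES

Problem (4) can be reduced to finitely many variables. Let $\Pi$ denote averaging over $G$, so that $\Pi p(y)=\int p(gy)\,dg$, where $dg$ is Haar probability measure. Restrict $P$ to be uniform on $n$ points of $H(a,b)$, and $Q$ to be the $G$-average of a uniform distribution on $n$ points of $R^d$.

This raises the distance by at most $2n^{-1/2}$. Indeed, if $P_n$ and $Q_n$ are empirical distributions of $n$ draws from $P$ and $Q$, then

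$$|\phi_P\phi_Q-\phi_{P_n}\Pi\phi_{Q_n}|\le|\phi_P-\phi_{P_n}|+|\Pi(\phi_Q-\phi_{Q_n})|,$$

and each term on the right has expected squared $L^2(w_s)$ norm at most $1/n$. Solving the restricted problem to within $n^{-1/2}$ therefore gives a D estimate with $\tau_n=3n^{-1/2}$. For finite $G$, the criterion is a finite sum of Gaussian kernels.

A simpler estimate of $a_0$ does not involve $G$. Fix a smooth radial probability density $K$, supported in the unit ball, whose characteristic function $k$ is nonnegative. The convolution of a smooth radial density of small support with itself will do. Let $K_r(t)=r^{-d}K(t/r)$, with Hessian matrix $\ddot K_r$, and define

$$V_r(F)=-\int\log\max\{|\phi_F(t)|,\tfrac12\}\,\ddot K_r(t)\,dt.\tag{5}$$

Let $a_r(F)$ be a unit eigenvector for the smallest eigenvalue of $V_r(F)$. The *eigenvector estimate* is $a_r(F_n)$.

For Gaussian $F$ and small $r$, the matrix (5) is the covariance matrix. Yeredor (2000) used Hessians of the log characteristic function in place of covariances for source separation. That the symmetries in $G_0$ make a scatter matrix proportional to $I$ is standard; see Oja (2010).

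## 3. EXAMPLES

*Example* 1. The group $G_0$ is irreducible. An invariant subspace containing $y\neq0$ contains a coordinate vector, obtained by subtracting from $y$ a copy with one sign changed, and hence contains all of them.

With $G=G_0$, condition (B) holds for every spherical distribution, unimodal or not, and for independent coordinates with any common symmetric distribution. It also holds for dependent coordinates that are exchangeable and sign-symmetric. It is preserved by mixing and convolution.

*Example* 2. If the error coordinates are independent with an arbitrary common characteristic function $\varphi$, then $|\phi_{Q_0}(t)|=\prod|\varphi(t_j)|$. So (B°) holds with $G=G_0$, even for skew errors. In general $b_0$ is then not identifiable, because a constant can be moved from the errors to the design.

*Example* 3. Suppose that $G$ leaves a proper subspace $W\ne\{0\}$ invariant. Let $M_1$ and $M_2$ be the orthogonal projections onto $W$ and $W^\perp$. Take unit vectors $a\in W$ and $c\in W^\perp$, and put $\Sigma=3I-aa'-cc'$.

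Centred Gaussian errors with covariance $2M_1+M_2$ or $M_1+2M_2$ satisfy (B). Subtracting these matrices from $\Sigma$ leaves nonnegative definite matrices with null spaces spanned by $a$ and $c$, respectively. Thus $N(0,\Sigma)$ arises from two models satisfying (A) and (B) with perpendicular normals. No estimate is consistent at both.

The last example concerns M estimates. Errors of estimation are measured, up to the unavoidable sign, by

$$e_0(a)=\min_\pm\|a\mp a_0\|,\qquad e(a,b)=\min_\pm\{\|a\mp a_0\|+\min(1,|b\mp b_0|)\}.$$

**PROPOSITION 1.** *Suppose that:*

*(i) the error coordinates are independent standard Cauchy variables and $E\|X_i\|<\infty$;*

*(ii) the coordinates of $a_0$ are nonzero and not all equal in absolute value;*

*(iii) $\rho$ is even, bounded, continuous, nonconstant and nondecreasing on $[0,\infty)$;*

*(iv) $S_n\to s\in(0,\infty)$ almost surely.*

*If $(\hat a_n,\hat b_n)$ minimizes (2) to within $o(1)$, then $\liminf e_0(\hat a_n)>0$ almost surely.*

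For a straight line, (ii) excludes only the slopes $0$, $\pm1$ and $\infty$.

## 4. ASYMPTOTIC AND ROBUSTNESS RESULTS

### 4·1. *Consistency of orthogonal regression D estimates*

The main result is a deterministic inequality.

**THEOREM 1.** *Let $G$ be irreducible and $0<s_1\le s_2<\infty$. Let $\mathcal C$ be a set of pairs $(P_0,Q_0)$ satisfying (A) that is compact under weak convergence, for example a single pair. There is a finite constant $C=C(G,\mathcal C,s_1,s_2)$ such that the following hold for every pair in $\mathcal C$, every distribution $F$, every $s\in[s_1,s_2]$ and every $\tau\ge0$.*

*(a) If the pairs in $\mathcal C$ satisfy (B), then every $\tau$-fit to $F$ at scale $s$ obeys*

$$e(\hat a,\hat b)\le C\{D_{s_1}(F,F_0)+\tau\}.\tag{6}$$

*(b) If they satisfy (B°), then every $\tau$-fit to $F^\circ$ at scale $s$ obeys (6) with $e_0(\hat a)$ on the left.*

In the corollaries, $e_n$ denotes $e(\hat a_n,\hat b_n)$ in case (a) and $e_0(\hat a_n)$ in case (b).

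**COROLLARY 1.** *Let $G$ be irreducible, and assume (A) and either (B) or (B°). Suppose that $0<\liminf S_n\le\limsup S_n<\infty$ almost surely. If $\tau_n\to0$, then $e_n\to0$ almost surely. If $\tau_n=O(n^{-1/2})$, then also $e_n=O_p(n^{-1/2})$.*

For any irreducible $G$, this covers every model in Corollary 1 of Zamar (1989). His density, unimodality and integrability conditions are not needed, nor is convergence of $S_n$. Together with Example 3, it shows that a consistent estimate for all models satisfying (A) and (B) exists if and only if $G$ is irreducible.

### 4·2. *Contaminated samples*

The next result allows the $X_i$ to have different distributions, and in particular to be fixed points. Then $P_0$ denotes the average of their distributions.

**COROLLARY 2.** *In either setting of Theorem 1, let $(P_0,Q_0)\in\mathcal C$ and $S_n\in[s_1,s_2]$. Suppose that up to $\gamma n$ observations from (1) are replaced by arbitrary points, possibly chosen after inspecting the sample. For every $n$ and $z>0$, with probability at least $1-\exp(-z^2/2)$,*

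$$e_n\le C\{(1+z)n^{-1/2}+2\gamma+\tau_n\}.\tag{7}$$

*The same holds for a random sample from $(1-\gamma)F_0+\gamma F^*$, whatever the distribution $F^*$.*

Zamar (1989) measures bias by $1-|a_0'\hat a|=\frac12e_0(\hat a)^2$. When $\tau_n\to0$, the maximum asymptotic bias of a D estimate is therefore at most $2C^2\gamma^2$, and its breakdown point is positive. For M estimates with bounded loss and fixed scale, his formula (10) gives a maximum bias of exact order $\gamma$, even at Gaussian models.

A standard two-point argument, as in Chen, Gao & Ren (2018), shows that the order in (7) cannot be improved.

**PROPOSITION 2.** *Consider the models $P_0=N(0,I-a_0a_0')$, $Q_0=N(0,I)$, and let $0\le\gamma<\frac12$. For every $n$ and every estimate $\hat a_n$, there are $a_0$ and $F^*$ such that, in sampling from $(1-\gamma)F_0+\gamma F^*$,*

$$\operatorname{pr}\{e_0(\hat a_n)\ge\tfrac12\max(n^{-1/2},\gamma)\}\ge0.3.$$

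### 4·3. *The eigenvector estimate*

With a first moment for the design, the group need not be known. The errors still need no moments.

**THEOREM 2.** *Assume (A), $E\|X_i\|<\infty$, and (B°) for some irreducible group. There is $r_0=r_0(P_0,Q_0,K)>0$ such that the following hold for each fixed $r\in(0,r_0]$.*

*(a) There is a finite $C_r$, depending on the model, such that $e_0\{a_r(F)\}\le C_rD_1(F,F_0)$ for all distributions $F$.*

*(b) With the sign chosen so that $a_0'a_r(F_n)\ge0$,*

$$a_r(F_n)-a_0=n^{-1}\sum\mathrm{IC}(x_i)+O_p(n^{-1}),$$

*where, with $+$ denoting the Moore–Penrose inverse,*

$$\mathrm{IC}(x)=V_r(P_0)^+\int\operatorname{Re}\{\exp(it'x)/\phi_{F_0}(t)\}\,\ddot K_r(t)a_0\,dt.$$

*This influence curve is bounded and has mean zero. Hence $n^{1/2}\{a_r(F_n)-a_0\}$ is asymptotically normal with mean zero and covariance $E\{\mathrm{IC}(x_1)\mathrm{IC}(x_1)'\}$.*

## 5. CONCLUDING REMARKS

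The units of measurement may be estimated. Suppose that $A\varepsilon_i$ satisfies (B) for a nonsingular matrix $A$, and that $A_n\to A$ almost surely. The empirical distribution of the $A_nx_i$ then converges weakly, almost surely, to the distribution of $Ax_1$. By (6), with $S_n$ and $\tau_n$ as in Corollary 1, the D estimate computed from these points is consistent for the transformed hyperplane. Zamar (1989, § 1) conjectured a similar property for M estimates.

The constant in Theorem 1 comes from a compactness argument. We have no numerical value for it or for the breakdown point, and no control of their dependence on $d$. Problem (4) is not convex, and we give neither a fast algorithm nor a limit distribution for its solution.

The eigenvector estimate is explicit and has a normal limit, but it requires a first moment and a bandwidth below a model-dependent threshold. Whether Theorem 1 extends to an unknown irreducible group, for all designs, is left open.

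## APPENDIX

### *Preliminaries*

Let $G$ be irreducible. For a symmetric matrix $M$, the average $\int g'Mg\,dg$ commutes with $G$, so its eigenspaces are invariant. It therefore equals $\operatorname{tr}(M)I/d$. Consequently,

$$\Pi\{(u'y)^2\}=\|u\|^2\|y\|^2/d,\qquad\Pi(\partial_u\partial_vL)=(u'v/d)\,\Delta L,\tag{A1}$$

for every $G$-invariant continuous function $L$ on a ball centred at the origin. Here $\partial_u$ is the derivative along $u$ and $\Delta$ is the Laplacian. Derivatives are taken in the sense of generalized functions, on which $\Pi$ acts continuously.

Given a distribution $P$, let $Y$ have distribution $P^\circ$. Near the origin put

$$f(t)=1-|\phi_P(t)|^2=E(1-\cos t'Y),\qquad h=-\log(1-f),\qquad\omega(r)=\sup_{\|t\|\le r}f(t).$$

Then $\omega(r)\to0$ as $r\to0$. The distribution $P$ is carried by a hyperplane with normal $u$ if and only if $u'Y=0$ almost surely. In that case $\partial_uh=0$. Tildes and subscripts on $P$ carry over to $Y$ and $h$.

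### *Proof of Theorem 1*

**LEMMA 1.** *If $\|t\|,\|u\|\le r$ and $\omega(r)\le\frac18$, then, with an absolute implied constant,*

$$\tfrac12\{h(t+u)+h(t-u)\}-h(t)=E\{(1-\cos u'Y)\cos t'Y\}+O\{\omega(r)f(u)\}.$$

*Proof.* Let $\alpha$ be the expectation on the right. Put $\beta=E(\sin u'Y\sin t'Y)$ and $q=1-f(t)$. Then $|\alpha|\le f(u)$. Since $\sin^2z\le2(1-\cos z)$, the Cauchy–Schwarz inequality gives $\beta^2\le4f(t)f(u)$. Also

$$1-f(t\pm u)=q-\alpha\mp\beta\ge\tfrac12.$$

The left side of the assertion is therefore $-\frac12\log(1+z)$, where $1+z\ge\frac14$ and

$$z=-2\alpha/q+(\alpha^2-\beta^2)/q^2=-2\alpha+O\{\omega(r)f(u)\}.$$

As $z^2=O\{\omega(r)f(u)\}$, the result follows. □

The next lemma gives identifiability. Its proof constructs two linear functionals that agree on invariant functions, each of which detects variation of the design in one prescribed direction.

**LEMMA 2.** *Suppose that $P*Q=\tilde P*\tilde Q$, where $Q$ and $\tilde Q$ are $G$-invariant. If $a'Y=0$ and $c'\tilde Y=0$ almost surely, for unit vectors $a$ and $c$, then $c'Y=0$ almost surely.*

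*Proof.* Since $-I\in G$, the functions $\phi_Q$ and $\phi_{\tilde Q}$ are real. On a small ball,

$$L=h-\tilde h=2\log(\phi_Q/\phi_{\tilde Q})$$

is thus defined and $G$-invariant.

Let $\mathcal T$ consist of the functions $p(y)=\int\cos(t'y)\,\mu(dt)$, where $\mu$ is a finite, symmetric, compactly supported signed measure. Each $p$ determines its $\mu$, and $\mathcal T$ is closed under sums, products and $\Pi$. For small $r>0$ put

$$\Lambda_r(h,p)=-\int h(rt)\,\mu(dt),$$

and similarly for $\tilde h$ and $L$. Invariance gives $\Lambda_r(L,p)=\Lambda_r(L,\Pi p)$.

Multiplying $p$ by $1-\cos u'y$ convolves $\mu$ with $\delta_0-\frac12\delta_u-\frac12\delta_{-u}$, where $\delta_u$ is a unit point mass. So, by Lemma 1, for fixed $p$ and as $r\to0$,

$$\Lambda_r\{h,(1-\cos u'y)p\}=E\{(1-\cos ru'Y)p(rY)\}+o(1)f(ru),\tag{A2}$$

uniformly in $\|u\|\le1$.

Define

$$j(z)=1-\frac{2(1-\cos z)}{z^2}=2\int_0^1(1-\xi)(1-\cos\xi z)\,d\xi.$$

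This function is positive for $z\ne0$, tends to one at infinity and behaves like $z^2/12$ at zero. Hence $j(z)\ge\kappa_1\min(1,z^2)$ for some $\kappa_1>0$. With $k$ as in § 2 and unit vectors $u$ and $v$, let

$$\sigma_v=\Pi\{j(v'y)\},\qquad\theta_{u,v}(y)=j(u'y)\sigma_v(y)+(u'y)^2k(y).$$

Both belong to $\mathcal T$, because $(u'y)^2k(y)$ corresponds to the density $-\partial_u^2K$.

By (A1), $\Pi\theta_{u,v}=\sigma_u\sigma_v+\|y\|^2k/d$, which is symmetric in $u$ and $v$. Therefore

$$\Lambda_r(L,\theta_{a,c})=\Lambda_r(L,\theta_{c,a}).\tag{A3}$$

Next, $\min\{1,(v'gy)^2\}\ge(v'gy)^2/\max(1,\|y\|^2)$, so (A1) gives

$$\sigma_v(y)\ge(\kappa_1/d)\min(1,\|y\|^2).$$

Since $k\ge0$ everywhere and $k\ge\frac12$ near the origin, there is $\kappa>0$ such that

$$\theta_{u,v}(y)\ge2\kappa\min\{1,(u'y)^2\}\quad\text{for all }y.\tag{A4}$$

The identity $z^2=z^2j(z)+2(1-\cos z)$ allows us to write

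$$\theta_{u,v}=j(u'y)\{\sigma_v+(u'y)^2k\}+2(1-\cos u'y)k.$$

Apply (A2) to the second term. Apply it also to the first, with $\xi u$ in place of $u$, using the integral form of $j$. Put $N_r(u)=E\min\{1,(ru'Y)^2\}$. Since $f(r\xi u)\le2N_r(u)$ for $0\le\xi\le1$, we obtain

$$\Lambda_r(h,\theta_{u,v})=E\,\theta_{u,v}(rY)+o(1)N_r(u).$$

This quantity is zero if $u'Y=0$ almost surely. In all cases it is at least $\kappa N_r(u)$ for small $r$, by (A4). The same statements hold for $\tilde h$ and $\tilde Y$.

Using $c'\tilde Y=0$, then (A3), then $a'Y=0$, we find for small $r$ that

$$\kappa N_r(c)\le\Lambda_r(h,\theta_{c,a})=\Lambda_r(L,\theta_{c,a})=\Lambda_r(L,\theta_{a,c})=-\Lambda_r(\tilde h,\theta_{a,c})\le0.$$

Thus $c'Y=0$ almost surely. □

**LEMMA 3.** *Let $\mathcal C$ be as in Theorem 1(a), and fix $s>0$. There is a finite $C_0$ such that*

$$e(\tilde a,\tilde b)\le C_0D_s(\tilde F,F_0)$$

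*for all pairs in $\mathcal C$, all $(\tilde a,\tilde b)$ with $\|\tilde a\|=1$, and all $\tilde F\in\mathcal M(\tilde a,\tilde b)$.*

*Proof.* Suppose not. Then there are pairs $(P_m,Q_m)\in\mathcal C$, with hyperplanes $H(a_m,b_m)$ and convolutions $F_m$, and competitors

$$\tilde F_m=\tilde P_m*\tilde Q_m\in\mathcal M(\tilde a_m,\tilde b_m),$$

whose errors satisfy $e_m>m\eta_m$, where $\eta_m=D_s(\tilde F_m,F_m)$. As $e_m$ is bounded, $\eta_m\to0$. We pass to subsequences freely.

*Step 1: Limits.* We may assume that $(P_m,Q_m)\to(P,Q)\in\mathcal C$. With $F=P*Q$, dominated convergence and the triangle inequality give $D_s(\tilde F_m,F)\to0$.

For each $R\ge s$, the ratio $w_R/w_s$ is bounded. Hence

$$\int\{1-\exp(-\tfrac12\|x\|^2/R^2)\}\,d\tilde F_m=\int(1-\phi_{\tilde F_m})w_R\,dt$$

converges to the corresponding integral for $F$. It follows that $\tilde F_m$ is tight. Every weak limit is at distance zero from $F$, so $\tilde F_m\to F$ weakly.

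Characteristic functions converge uniformly on bounded sets. There is thus an open ball $B$, centred at the origin, on which $\phi_{F_m}$ and $\phi_{\tilde F_m}$ are within $\frac12$ of one for large $m$. On $B$, the real functions $\phi_{Q_m}$ and $\phi_{\tilde Q_m}$ cannot vanish, and so are positive.

In particular $\phi_{\tilde Q_m}\ge|\phi_{\tilde F_m}|$ on $B$. The $\phi_{\tilde Q_m}$ are therefore equicontinuous at the origin, and $\tilde Q_m$ is tight. Since $\tilde F_m$ is tight, so is $\tilde P_m$.

We may now assume that $\tilde P_m\to\tilde P$ and $\tilde Q_m\to\tilde Q$. Tightness bounds the intercepts, so we may also assume that $(a_m,b_m)\to(a,b)$ and $(\tilde a_m,\tilde b_m)\to(\tilde a,\tilde b)$. The limits $P$ and $\tilde P$ are carried by the limiting hyperplanes, $\tilde Q$ is invariant, and $P*Q=\tilde P*\tilde Q$.

Lemma 2 and (A) give $\tilde a=\pm a$. After a change of sign, $\zeta_m=\|\tilde a_m-a_m\|\to0$.

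*Step 2: The intercept.* The principal logarithm is Lipschitz on the disc $|z-1|\le\frac12$, and $w_s$ is bounded away from zero on $B$. Thus

$$\int_B|\log\phi_{\tilde F_m}-\log\phi_{F_m}|\,dt=O(\eta_m).\tag{A5}$$

Let $\chi_m=\operatorname{Im}\log\phi_{F_m}$. Since $\phi_{Q_m}>0$ on $B$, this is a bounded continuous argument of $\phi_{P_m}$. The relation

$$\phi_{P_m}(t+za_m)=\exp(izb_m)\phi_{P_m}(t)$$

gives $\partial_{a_m}\chi_m=b_m$. Choosing a fixed $r$ with the support of $K_r$ inside $B$, we have $b_m=-\int\chi_m\,\partial_{a_m}K_r\,dt$. The same formula holds with tildes.

By (A5), $|\tilde b_m-b_m|=O(\eta_m+\zeta_m)$, and hence $e_m=O(\eta_m+\zeta_m)$. As $e_m>m\eta_m$, it follows that $\zeta_m>0$ for large $m$ and that $\eta_m/\zeta_m\to0$.

*Step 3: The direction.* We may assume that $v_m=(\tilde a_m-a_m)/\zeta_m\to v$. Then $\|v\|=1$ and $v'a=0$. On $B$ write

$$h_m-\tilde h_m=L_m+R_m,\qquad L_m=2\log(\phi_{Q_m}/\phi_{\tilde Q_m}),\qquad R_m=2\log|\phi_{\tilde F_m}/\phi_{F_m}|.$$

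Here $L_m$ is invariant, $R_m/\zeta_m\to0$ in $L^1(B)$ by (A5), and $h_m\to h$ uniformly.

Since $\partial_{a_m}h_m=0$ and $\partial_{\tilde a_m}\tilde h_m=0$,

$$\partial_{\tilde a_m}(L_m+R_m)=\zeta_m\partial_{v_m}h_m,\qquad\partial_{a_m}\partial_{\tilde a_m}(L_m+R_m)=0.$$

Therefore, as generalized functions on $B$,

$$\zeta_m^{-1}\partial_{\tilde a_m}L_m\to\partial_vh,\qquad\zeta_m^{-1}\partial_{a_m}\partial_{\tilde a_m}L_m\to0.$$

Apply $\Pi$ to the second relation. By (A1) and $a_m'\tilde a_m\to1$, we get $\zeta_m^{-1}\Delta L_m\to0$. The first relation and (A1) now yield

$$\Delta\partial_vh=0,\qquad\Pi(\partial_v^2h)=\lim(v'\tilde a_m/d)\,\zeta_m^{-1}\Delta L_m=0.\tag{A6}$$

By Weyl's lemma, a harmonic generalized function is smooth. So $\psi=\partial_vh$ is a smooth function on $B$. Since $h$ is continuous, mollification gives

$$h(zv)=\int_0^z\psi(\xi v)\,d\xi.$$

As $h$ is even, $\psi(0)=0$. Evaluating the second equation in (A6) at the origin gives $\partial_v\psi(0)=0$. Hence $h(zv)=o(z^2)$.

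Finally $f\le h$, so Fatou's lemma gives

$$E(v'Y)^2\le2\liminf_{z\to0}f(zv)/z^2=0.$$

Thus $P$ is carried by a hyperplane with normal $v\perp a$, contrary to (A). □

*Proof of Theorem 1.* Put $\nu=(s_2/s_1)^{d/2}$. Comparing the weights gives $D_{s_2}\le\nu D_s\le\nu^2D_{s_1}$.

In case (a), $F_0\in\mathcal M(a_0,b_0)$, so (4) implies

$$D_s\{F,\mathcal M(\hat a,\hat b)\}\le D_s(F,F_0)+\tau.$$

Apply Lemma 3 at scale $s_2$ to $\tilde F\in\mathcal M(\hat a,\hat b)$, use the triangle inequality, and take the infimum over $\tilde F$. This gives

$$e(\hat a,\hat b)\le C_0\nu\{2D_s(F,F_0)+\tau\},$$

and hence (6).

In case (b), the pairs $(P_0^\circ,Q_0^\circ)$ form a compact set, being a continuous image of $\mathcal C$. They satisfy (A), with hyperplane $H(a_0,0)$, and they satisfy (B). Since $\phi_{F^\circ}=|\phi_F|^2$, we have $D_{s_1}(F^\circ,F_0^\circ)\le2D_{s_1}(F,F_0)$. Now apply (a). □

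### *Proofs of Corollaries 1 and 2*

Let $Z=D_{s_1}(F_n,F_0)$ for the uncorrupted sample. Independence gives $E|\phi_{F_n}(t)-\phi_{F_0}(t)|^2\le1/n$, so $EZ\le n^{-1/2}$.

Changing one observation moves $F_n$ by at most $2/n$ in this distance. The bounded differences inequality (McDiarmid, 1989) states that a function of $n$ independent variables with this property exceeds its mean by $zn^{-1/2}$ with probability at most $\exp(-z^2/2)$.

Replacing $\gamma n$ points adds at most $2\gamma$ to the distance. Likewise $D_{s_1}\{(1-\gamma)F_0+\gamma F^*,F_0\}\le2\gamma$. Corollary 2 now follows from (6).

For Corollary 1, $F_n\to F_0$ weakly almost surely, so $D_s(F_n,F_0)\to0$ for every $s$. Apply (6) along each sample path, choosing $[s_1,s_2]$ to contain $S_n$ eventually. For the rate, choose a fixed interval that contains $S_n$ for large $n$ with probability arbitrarily near one, and use $EZ\le n^{-1/2}$. □

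### *Proof of Proposition 1*

Let $M(a,b)=E\rho\{(a'x_1-b)/s\}$. The functions $x\mapsto\rho\{(a'x-b)/s\}$ are uniformly bounded and equicontinuous. Weak convergence is uniform over such a class (Ranga Rao, 1962). Also $\sup_z|\rho(z/S_n)-\rho(z/s)|\to0$.

Hence (2) converges uniformly to $M$, and $M(\hat a_n,\hat b_n)\to\inf M$, almost surely.

For a standard Cauchy variable $U$, put $\lambda(\sigma,z)=E\rho\{(\sigma U+z)/s\}$. This is the integral of a bounded function against a Cauchy density, so it is smooth, with bounded first derivatives for $\sigma\ge1$. It is even in $z$ and, by unimodality, is smallest at $z=0$. Furthermore,

$$\lambda(\sigma,0)=\rho(0)+\frac2\pi\int_0^\infty\arctan\Big(\frac{\sigma}{sy}\Big)\,d\rho(y),$$

so $\partial_\sigma\lambda(\sigma,0)>0$.

Since $a'\varepsilon_1$ is distributed as $\|a\|_1U$,

$$M(a,b)=E\lambda(\|a\|_1,a'X_1-b).$$

By (ii), there is a unit vector $v\perp a_0$ with $\operatorname{sgn}(a_0)'v\ne0$. Dominated convergence shows that the derivative of $M(a_0\cos\xi+v\sin\xi,\,b_0\cos\xi)$ at $\xi=0$ is

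$$\partial_\sigma\lambda(\|a_0\|_1,0)\operatorname{sgn}(a_0)'v\ne0.$$

Therefore $\inf M<M(a_0,b_0)=\inf_bM(a_0,b)$. Uniform continuity of $\rho$ gives $\sup_b|M(a,b)-M(a_0,b)|\to0$ as $a\to a_0$. As $M(-a,-b)=M(a,b)$, neither $a_0$ nor $-a_0$ can be a limit point of $\hat a_n$. □

### *Proof of Proposition 2*

Take two normals whose angle has sine $\beta=\max(n^{-1/2},\gamma)$. Their distance, up to sign, is at least $\beta$. The two Gaussian distributions $F_0$ have Kullback–Leibler divergence $\beta^2/4$.

If $\beta=n^{-1/2}$, take $F^*=F_0$ in each model. By Pinsker's inequality, the two sample distributions are within $8^{-1/2}$ in total variation.

If $\beta=\gamma$, the two single-observation distributions are within $\gamma$ in total variation. Then $1-\gamma$ times the maximum of their densities has integral at most one. Any probability density above this function belongs to both contamination families, so the sample distributions can be made identical.

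An estimate cannot be at distance less than $\beta/2$ from both normals. One of the two error probabilities is thus at least $\frac12(1-8^{-1/2})>0.3$. □

### *Proof of Theorem 2*

Take $r$ so small that $|\phi_{F_0}|>\frac12$ on the closed ball of radius $r$. The truncation in (5) is then inactive for $F_0$, $P_0$ and $Q_0$, so

$$V_r(F_0)=V_r(P_0)+V_r(Q_0).$$

Because $K$ is radial, $V_r(Q_0)$ commutes with the group, and is therefore a multiple of $I$. Define $f$, $h$ and $Y$ from $P_0$. Since $\partial_{a_0}h=0$, we have $V_r(P_0)a_0=0$.

Now $E\|Y\|<\infty$, so dominated convergence gives

$$\omega(r)\le E\min(2,\tfrac12r^2\|Y\|^2)=o(r).$$

Also $h=f+O(f^2)$ and $\int\|\ddot K_r\|\,dt=O(r^{-2})$. Thus, uniformly over unit vectors $v$,

$$v'V_r(P_0)v=\tfrac12\int f\,\partial_v^2K_r\,dt+o(1)=\tfrac12E\{(v'Y)^2k(rY)\}+o(1).$$

By (A), the matrix $E\{YY'1(\|Y\|\le R)\}$ is positive definite on $a_0^\perp$ for some $R$. We have $k\ge0$, and $k(ry)\ge\frac12$ for $\|y\|\le R$ when $r$ is small. So $V_r(P_0)$ is positive definite on $a_0^\perp$ for all $r\le r_0$, say.

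Hence $a_0$ is an eigenvector for the smallest eigenvalue of $V_r(F_0)$, and that eigenvalue is separated from the others by a gap $\lambda_r>0$.

The map $z\mapsto\log\max(|z|,\frac12)$ is Lipschitz. Therefore $W=V_r(F)-V_r(F_0)$ has operator norm at most a constant times $D_1(F,F_0)$. Let $\beta$ be the sine of the angle between $a=a_r(F)$ and $a_0$. The minimizing property of $a$ gives

$$\lambda_r\beta^2\le a_0'Wa_0-a'Wa\le2\beta\|W\|.$$

Since $e_0(a)\le2^{1/2}\beta$, this proves (a).

The same map is smooth near the compact set of values taken by $\phi_{F_0}$ on the ball. Uniformly on that ball, therefore,

$$\log\max(|\phi_{F_n}|,\tfrac12)-\log|\phi_{F_0}|=\operatorname{Re}(\phi_{F_n}/\phi_{F_0}-1)+O(|\phi_{F_n}-\phi_{F_0}|^2).$$

The remainder has expectation $O(n^{-1})$, and $\int\ddot K_r\,dt=0$. Hence

$$V_r(F_n)-V_r(F_0)=-n^{-1}\sum_{l=1}^n\int\operatorname{Re}\{\exp(it'x_l)/\phi_{F_0}(t)\}\,\ddot K_r(t)\,dt+O_p(n^{-1}),$$

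where the summands are bounded and have mean zero.

The eigenvector of a simple eigenvalue is a smooth function of the matrix. Here its derivative in the direction $W$ is $-V_r(P_0)^+Wa_0$. This proves (b). □
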